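\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\dP}{d_{\mathrm{P}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathrm{F}}

\title{Sharp bounds on geodesic distances on K\"ahler quotients of Hermitian vector spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the geodesic distance on the K\"ahler quotient $Z/K$, where $K$ is a compact group of unitary operators on a finite-dimensional space and $Z$ is a $K$-invariant level set of its moment map. Examples include complex Grassmannians, toric varieties, and the moduli spaces of quiver representations, complex tight frames and spatial polygons. We prove that the geodesic distance is at most $\pi/(2\sqrt2)\approx1.11$ times the Procrustes distance, which is also a lower bound. The constant is independent of the dimension, the group and the level, holds for singular quotients, and is attained. We deduce that K\"ahler reduction of a product of complex Grassmannians at an invariant level never increases the diameter. We also obtain a sharp mean-square bound when one endpoint violates the constraints, and we extend the main bound to the moduli space of stable bundles on a closed Riemann surface. No universal bound holds if the curves are required to be real.
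\end{abstract}

\section{Introduction}
Many spaces used in optimization and statistics consist of matrices that satisfy quadratic constraints and are considered up to a unitary change of basis. Subspaces, tight frames and balanced factorizations are of this kind. Over the complex numbers, they have a common description. Let $V$ be a finite-dimensional Hermitian space and $K$ a compact subgroup of $\mathrm{U}(V)$. Let $\p$ be the real space of Hermitian operators $H$ such that $e^{itH}\in K$ for all $t\in\R$. Given a linear form $c:\p\to\R$ with $c(kHk^*)=c(H)$ for all $k\in K$, define
\begin{equation}\label{eq:Z}
Z:=\{z\in V\ |\ \langle z,Hz\rangle=c(H)\text{ for all }H\in\p\}.
\end{equation}
This is an invariant level set of the moment map, and $Z/K$ is the \emph{K\"ahler quotient}~\cite{HKLR,KN,Kirwan}. For $\mathrm{U}(p)$ acting on $\C^{n\times p}$, one obtains the complex Stiefel manifold $\{U\ |\ U^*U=I_p\}$ and its quotient, the Grassmannian. Other choices give toric varieties, moduli of quiver representations~\cite{King}, spaces of tight frames~\cite{NeedShon} and spaces of polygons~\cite{KM}.

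Two distances on $Z/K$ are natural. The \emph{geodesic distance} $d(x,y)$ is the infimum of the lengths of the curves in $Z$ from $x$ to the orbit $Ky$. The \emph{Procrustes distance}
\begin{equation}\label{eq:dP}
\dP(x,y):=\min_{k\in K}\|x-ky\|
\end{equation}
ignores the constraints. It is the distance studied in bilipschitz invariant theory~\cite{BDMQV,CIM}, and it is sometimes given by one singular value decomposition. Geodesic distances are harder to obtain: even the Stiefel manifold admits no closed form in general~\cite{WL}. It is therefore useful to know how much is lost by replacing $d$ with $\dP$.

Comparisons of this kind are known for particular sets. On the Grassmannian, both distances are functions of the principal angles~\cite{EAS}. For normal matrices modulo unitary similarity, the Hoffman--Wielandt theorem~\cite{HW} says that $d=\dP$. Kerner, Pedersen and Ruas~\cite{KPR} compare intrinsic and ambient distances on determinantal varieties. Our starting point is the work of Mataigne, Absil and Miolane~\cite[Thm.~6.4]{MAM}. For $n\geq2p$, they bound the Euclidean geodesic distance on the real Stiefel manifold by $\pi/2$ times the Frobenius distance. They append rows of zeros and then join the two points by a semicircle that satisfies the constraints. For moment maps in general, the classical result is qualitative: the level sets are connected~\cite{Kirwan}. For tight frames, connectedness is the frame homotopy theorem~\cite{CMS,NeedShon}. We are not aware of an earlier bound on $d/\dP$ that holds for all sets~\eqref{eq:Z}.

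\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, is that every set of the form~\eqref{eq:Z} satisfies
\begin{equation}\label{eq:main}
\dP(x,y)\leq d(x,y)\leq\frac{\pi}{2\sqrt2}\,\dP(x,y)\qquad\text{for all }x,y\in Z.
\end{equation}
Neither smoothness nor compactness of $Z$ is assumed, and both constants are attained. Section~\ref{sec:prelim} contains preliminaries and Section~\ref{sec:overview} outlines the proof, which occupies Sections~\ref{sec:line} to~\ref{sec:upper}. In Section~\ref{sec:matrix}, we bound distances and diameters on quotients of Grassmannians, and we estimate the distance between balanced factorizations in closed form. Section~\ref{sec:mean} gives a sharp mean-square bound when one endpoint lies outside $Z$. Section~\ref{sec:bundles} extends~\eqref{eq:main} to stable bundles on a closed Riemann surface.

The bound~\eqref{eq:main} concerns $Z/K$. We bound the distance on $Z$ itself only in the two cases of Corollary~\ref{cor:fiber}. Appendix~\ref{app:real} shows that complex curves are needed, even between real points.

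The proof relies on two known ideas. The first is that minimizing the Kempf--Ness function~\cite{KN} yields a K\"ahler potential of the quotient~\cite{BG,HKLR}. The second is the length--area method~\cite[Chap.~4]{Ahlfors}; see~\cite{GGZ,Li} for estimates of K\"ahler distances in terms of potentials. The sharp constant comes from a two-point inequality on the disc, Lemma~\ref{lem:disc}. Its weights are the Poisson kernels that define local Dirichlet integrals~\cite{RS}.

\paragraph{Notation}
We write $\langle x,y\rangle=x^*y$ and $\|x\|^2=\langle x,x\rangle$. The Frobenius and nuclear norms are $\|\cdot\|_\F$ and $\|\cdot\|_*$. Orthogonality of real subspaces refers to $\re\langle\cdot,\cdot\rangle$. Curves are absolutely continuous, and $l(\gamma):=\int\|\dot\gamma\|\dd t$. In the complex plane, $\mathbb{D}$ is the open unit disc, $\Delta$ is the Laplacian and $\mathrm{d}^2\zeta$ is the area element.

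\section{Preliminaries on K\"ahler quotients}\label{sec:prelim}
The material of this section is standard~\cite{HKLR,KN,King}.

\subsection{Metrics and distances}
When $K$ acts freely on $Z$, the quotient is a K\"ahler manifold and $Z\to Z/K$ is a Riemannian submersion. Then $d$ is its Riemannian distance. The definition of $d$ by curves in $Z$ also covers the singular case. Since a curve is at least as long as its chord, $\dP\leq d$.

Differentiating~\eqref{eq:Z} shows that the velocity at $z$ of a curve in $Z$ is orthogonal to $\p z:=\{Hz\ |\ H\in\p\}$. The curves $t\mapsto e^{itH}z$ lie in $Z$. Hence,
\begin{equation}\label{eq:orth}
\p z\perp i\p z\qquad\text{for all }z\in Z.
\end{equation}

In examples, $K$ is the image of a compact group under a unitary representation. If equations of the form~\eqref{eq:Z} define a nonempty $K$-invariant set, then $c$ is automatically linear and invariant.

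\subsection{The Kempf--Ness function}
Let $K_0$ be the identity component of $K$, and let $G\subseteq\mathrm{GL}(V)$ be its complexification. The map $(k,H)\mapsto ke^H$ is a diffeomorphism from $K_0\times\p$ onto $G$. Write $c(H)=\Tr(H_cH)$ with $H_c\in\p$. By invariance, $H_c$ commutes with $G$, so $G$ preserves the eigenspace $V_a$ of each eigenvalue $a$ of $H_c$. Thus,
\begin{equation}\label{eq:chi}
\chi(g):=\sum_a a\log\big|\det(g|_{V_a})\big|
\end{equation}
is a homomorphism $G\to\R$ with $\chi(ke^H)=c(H)$. For $v\in V$, define
\[
\Psi(g,v):=\|gv\|^2-2\chi(g),\qquad \varphi(v):=\inf_{g\in G}\Psi(g,v),\qquad w(v):=\|v\|^2-\varphi(v).
\]
We call $w(v)\in[0,\infty]$ the \emph{defect} of $v$. For $k\in K_0$ and $g,g'\in G$,
\begin{equation}\label{eq:cocycle}
\Psi(kg,v)=\Psi(g,v),\qquad\Psi(g'g,v)=\Psi(g',gv)-2\chi(g).
\end{equation}

\begin{lem}\label{lem:KN}
The following are equivalent: $g$ minimizes $\Psi(\cdot,v)$; $g$ is a critical point of $\Psi(\cdot,v)$; $gv\in Z$. In particular, $w(v)=0$ if and only if $v\in Z$.
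\end{lem}
\begin{proof}
By~\eqref{eq:cocycle}, we may assume $g=I$. For $H\in\p$,
\begin{equation}\label{eq:convex}
\frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}\Psi(e^{tH},v)=2\big(\langle v,Hv\rangle-c(H)\big),\qquad
\frac{\mathrm{d}^2}{\mathrm{d}t^2}\Psi(e^{tH},v)=4\|He^{tH}v\|^2.
\end{equation}
The claim follows from convexity and $G=K_0e^{\p}$.
\end{proof}

We call $v$ \emph{stable} if $\Psi(e^H,v)\to\infty$ as $\|H\|_\F\to\infty$ in $\p$.

\section{Bounds by the Procrustes distance: overview}\label{sec:overview}
Given $x,y\in Z$, set
\begin{equation}\label{eq:line}
C:=\frac{x+y}{2},\qquad R:=\frac{x-y}{2},\qquad f(\zeta):=C+\zeta R\quad(\zeta\in\C),
\end{equation}
so that $f(1)=x$ and $f(-1)=y$. The semicircle of~\cite{MAM} is $C+\cos(t)R+\sin(t)S$, where $S$ is chosen to preserve the constraints. In a Hermitian space, the natural choice is $S=iR$, which gives $f(e^{it})$. This curve usually leaves $Z$.

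We therefore use the whole disc $f(\mathbb{D})$ and move its points to $Z$ by elements of $G$. The quotient metric pulls back to a conformal metric on the disc, whose density is determined by $\Delta(w\circ f)$. We have no pointwise bound on this density. However, $w\circ f$ is nonnegative and vanishes at $\pm1$. These two facts bound the average energy of the circular arcs from $1$ to $-1$, so one of the arcs is short. Points that are not stable are handled by appending small coordinates and passing to the limit.

\section{The quotient metric along a complex line}\label{sec:line}
The next lemma is the potential formula of~\cite{BG,HKLR}, restricted to a line. We prove it in the form that we need.

\begin{lem}\label{lem:line}
Suppose that $f(\zeta)=C+\zeta R$ is stable for all $\zeta\in\C$.
\begin{enumerate}
\item[(a)] There is a unique $H(\zeta)\in\p$ such that $z(\zeta):=e^{H(\zeta)}f(\zeta)\in Z$. The maps $z$ and $u:=\varphi\circ f$ are smooth.
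\item[(b)] We have $\Delta u=4\lambda^2$ for a function $\lambda\geq0$.
\item[(c)] For every smooth $\zeta:[0,\pi]\to\C$, there is a smooth $k:[0,\pi]\to K_0$ with $k(0)=I$ such that $\gamma(t):=k(t)z(\zeta(t))$ satisfies $\|\dot\gamma\|=\lambda(\zeta)|\dot\zeta|$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Fix $\zeta_0$. By stability, $\Psi(\cdot,f(\zeta_0))$ has a minimizer $g_0\in e^{\p}$. Then $z_0:=g_0f(\zeta_0)\in Z$. Suppose that $Hz_0=0$ for some nonzero $H\in\p$. By~\eqref{eq:cocycle} and~\eqref{eq:convex}, $\Psi(e^{tH}g_0,f(\zeta_0))$ is constant in $t$, which contradicts stability. Hence, $H\mapsto Hz_0$ is injective. By~\eqref{eq:convex}, the minimizer on $K_0\backslash G\cong\p$ is unique and nondegenerate. Smoothness follows from the implicit function theorem and Lemma~\ref{lem:KN}.

(b) Let $b:=g_0R$. By~\eqref{eq:cocycle},
\[
u(\zeta_0+\eta)+2\chi(g_0)=\min_{H\in\p}\Psi(e^H,z_0+\eta b),
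\]
and the minimizer $H_\eta$ is smooth in $\eta$ with $H_0=0$. Since $z_0\in Z$, we have, up to terms of order three in $(H,\eta)$,
\begin{equation}\label{eq:taylor}
\Psi(e^H,z_0+\eta b)=\|z_0+\eta b\|^2+4\re\langle Hz_0,\eta b\rangle+2\|Hz_0\|^2.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the real subspace $\p z_0$. Then $H_\eta z_0=-\Pi(\eta b)+O(|\eta|^2)$, and the minimum equals
\[
\|z_0+\eta b\|^2-2\|\Pi(\eta b)\|^2+O(|\eta|^3).
\]
Let $b_\perp$ be the component of $b$ orthogonal to the complex subspace $\p z_0+i\p z_0$. In view of~\eqref{eq:orth},
\begin{equation}\label{eq:lambda}
\tfrac14\Delta u(\zeta_0)=\|b\|^2-\|\Pi b\|^2-\|\Pi(ib)\|^2=\|b_\perp\|^2=:\lambda(\zeta_0)^2.
\end{equation}

(c) The derivative of $z$ at $\zeta_0$ in the direction $\eta$ equals $\eta b$ modulo $\p z_0+i\p z_0$. It is orthogonal to $\p z_0$ because $z$ takes values in $Z$. It is therefore $\eta b_\perp+iH'z_0$ for a unique $H'\in\p$. Along the curve $\zeta(t)$, this defines a smooth map $t\mapsto H'(t)$. Solve $\dot k=-ikH'$ with $k(0)=I$. Then $\dot\gamma=k\dot\zeta b_\perp$, whose norm is $\lambda(\zeta)|\dot\zeta|$.
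\end{proof}

\section{A bound on the energy of circular arcs}\label{sec:disc}
For $|\alpha|<\pi/2$, define
\begin{equation}\label{eq:arcs}
\zeta_\alpha(t):=\frac{e^{i\alpha}\cos(t/2)-\sin(t/2)}{e^{i\alpha}\cos(t/2)+\sin(t/2)},\qquad t\in[0,\pi].
\end{equation}
These curves run from $1$ to $-1$ and fill $\mathbb{D}$. They are circular arcs for $\alpha\neq0$. On the Riemann sphere, they are the unit-speed meridians between $\pm1$. The exceptional set $S$ below is needed only in Section~\ref{sec:bundles}.

\begin{lem}\label{lem:disc}
Let $r\geq0$, and let $S\subset\C$ be closed and discrete with $\pm1\notin S$. Let $W\geq0$ be smooth on $\C\setminus S$, with $W(1)=W(-1)=0$ and $\lambda^2:=r^2-\frac14\Delta W\geq0$. Define
\[
E(\alpha):=\int_0^\pi\lambda(\zeta_\alpha)^2|\dot\zeta_\alpha|^2\dd t,\qquad
J(W):=\int_0^{2\pi}\frac{W(e^{i\theta})}{\sin^2\theta}\dd\theta.
\]
Then
\begin{equation}\label{eq:disc}
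\frac12\int_{-\pi/2}^{\pi/2}E(\alpha)\cos\alpha\dd\alpha+\frac18J(W)\leq\frac{\pi r^2}{2}.
\end{equation}
\end{lem}
\begin{proof}
The function $r^2|\zeta|^2-W$ is subharmonic outside $S$ and locally bounded above. It thus extends to a subharmonic function on $\C$~\cite[Thm.~3.6.1]{Ransford}, whose distributional Laplacian is at least $4\lambda^2\,\mathrm{d}^2\zeta$. For real $s<1$ close to $1$, the Poisson--Jensen formula~\cite[Thm.~4.5.1]{Ransford} at $s$ gives
\[
\frac2\pi\int_{\mathbb{D}}\log\left|\frac{1-s\zeta}{\zeta-s}\right|\lambda^2\dd^2\zeta
+\frac1{2\pi}\int_0^{2\pi}\frac{1-s^2}{|e^{i\theta}-s|^2}W(e^{i\theta})\dd\theta
\leq r^2(1-s^2)+W(s).
\]
Since $W$ is smooth near $1$ and attains its minimum $0$ there, $W(s)=O((1-s)^2)$. Let
\[
\mathcal{P}_\pm(\zeta):=\frac{1-|\zeta|^2}{|1\mp\zeta|^2}=\re\frac{1\pm\zeta}{1\mp\zeta}.
\]
The identity $|1-s\zeta|^2-|\zeta-s|^2=(1-s^2)(1-|\zeta|^2)$ shows that the logarithm above, divided by $1-s$, tends to $\mathcal{P}_+(\zeta)$ as $s\to1$. Both integrands are nonnegative. Dividing by $1-s$ and applying Fatou's lemma, we obtain
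\[
\int_{\mathbb{D}}\mathcal{P}_+\lambda^2\dd^2\zeta+\frac12\int_0^{2\pi}\frac{W(e^{i\theta})}{|1-e^{i\theta}|^2}\dd\theta\leq\pi r^2.
\]
The same argument applies at $-1$. Since $|1-e^{i\theta}|^{-2}+|1+e^{i\theta}|^{-2}=\sin^{-2}\theta$, the average of the two inequalities is
\begin{equation}\label{eq:weighted}
\int_{\mathbb{D}}\frac{\mathcal{P}_++\mathcal{P}_-}{2}\,\lambda^2\dd^2\zeta+\frac14J(W)\leq\pi r^2.
\end{equation}

Introduce the conformal coordinate $\sigma+i\alpha:=\log\frac{1+\zeta}{1-\zeta}$, which maps $\mathbb{D}$ onto the strip $|\alpha|<\pi/2$. Then $(\mathcal{P}_++\mathcal{P}_-)/2=\cosh\sigma\cos\alpha$. With $\Lambda:=\lambda|\partial\zeta/\partial\sigma|$, the first term of~\eqref{eq:weighted} is
\[
\int_{-\pi/2}^{\pi/2}\left(\int_\R\Lambda^2\cosh\sigma\dd\sigma\right)\cos\alpha\dd\alpha.
\]
Along $\zeta_\alpha$, we have $e^\sigma=\cot(t/2)$, so $|\dot\sigma|=1/\sin t=\cosh\sigma$. The inner integral is therefore $E(\alpha)$. Dividing~\eqref{eq:weighted} by $2$ gives~\eqref{eq:disc}.
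\end{proof}

\section{An upper bound on the geodesic distance by the Procrustes distance}\label{sec:upper}

\subsection{Appending coordinates}
Lemma~\ref{lem:line} requires stability, which may fail at every point of the line. We restore it in the larger space
\[
\widehat V:=V\oplus\mathrm{End}(V)\oplus\mathrm{End}(V),\qquad g(v,X,Y):=(gv,gX,Yg^{-1}).
\]
This action is holomorphic, and it is unitary on $K$ for the Frobenius inner product. Keep the same $c$ and $\chi$, and let $\widehat Z\subseteq\widehat V$ be the set~\eqref{eq:Z}. Its equations are
\[
\langle v,Hv\rangle+\Tr(X^*HX)-\Tr(YHY^*)=c(H),\qquad H\in\p.
\]
For $\varepsilon\geq0$, set $v_\varepsilon:=(v,\varepsilon I,\varepsilon I)$. Then $v_\varepsilon\in\widehat Z$ if and only if $v\in Z$. Moreover,
\begin{equation}\label{eq:reg}
\Psi(g,v_\varepsilon)=\Psi(g,v)+\varepsilon^2\big(\|g\|_\F^2+\|g^{-1}\|_\F^2\big).
\end{equation}
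For $g=e^H$ and $\varepsilon>0$, the added term grows exponentially in $\|H\|_\F$, whereas $\chi(g)$ is linear in $H$. Hence, $v_\varepsilon$ is stable for every $v$.

\begin{lem}\label{lem:append}
Let $f(\zeta)=C+\zeta R$ meet $Z$. For $\varepsilon>0$, let $z_\varepsilon$ and $u_\varepsilon$ be given by Lemma~\ref{lem:line} for the line $\zeta\mapsto f(\zeta)_\varepsilon$. As $\varepsilon\downarrow0$:
\begin{enumerate}
\item[(a)] $u_\varepsilon$ decreases to $u:=\varphi\circ f$, which is finite almost everywhere on every circle;
\item[(b)] if $u(\zeta)$ is finite, the last two components of $z_\varepsilon(\zeta)$ tend to zero.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The convergence follows from~\eqref{eq:reg} by exchanging the infima over $g$ and $\varepsilon$. As a decreasing limit of subharmonic functions, $u$ is subharmonic. It is finite at a point where $f$ meets $Z$, so it is integrable on every circle~\cite[Secs.~2.4--2.5]{Ransford}.

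(b) Let $g$ minimize $\Psi(\cdot,f(\zeta)_\varepsilon)$. By~\eqref{eq:reg}, the squared norms of the two components sum to $u_\varepsilon(\zeta)-\Psi(g,f(\zeta))\leq u_\varepsilon(\zeta)-u(\zeta)$.
\end{proof}

\subsection{The upper bound}
We can now prove~\eqref{eq:main}, with a remainder that measures how far the circle $f(e^{i\theta})$ is from satisfying the constraints.

\begin{thm}\label{thm:main}
Let $K\subseteq\mathrm{U}(V)$ be compact and let $Z$ be as in~\eqref{eq:Z}. For all $x,y\in Z$, there is a curve $\gamma$ in $Z$ from $x$ to a point of $K_0y$ such that, with $f$ as in~\eqref{eq:line},
\begin{equation}\label{eq:remainder}
l(\gamma)^2\leq\frac{\pi^2}{8}\|x-y\|^2-\frac\pi8\int_0^{2\pi}\frac{w(f(e^{i\theta}))}{\sin^2\theta}\dd\theta.
\end{equation}
Consequently, $\dP(x,y)\leq d(x,y)\leq\frac{\pi}{2\sqrt2}\,\dP(x,y)$.
\end{thm}
\begin{proof}
Let $r:=\|R\|=\frac12\|x-y\|$, and let $\varepsilon$ run through a sequence decreasing to zero. The function
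\[
W_\varepsilon(\zeta):=w(f(\zeta)_\varepsilon)=\|f(\zeta)\|^2+2\varepsilon^2\dim V-u_\varepsilon(\zeta)
\]
is smooth and nonnegative. It vanishes at $\pm1$ because $x_\varepsilon,y_\varepsilon\in\widehat Z$. Also, $r^2-\frac14\Delta W_\varepsilon=\frac14\Delta u_\varepsilon\geq0$. Thus, Lemma~\ref{lem:disc} applies with $S=\emptyset$ and with the function $\lambda$ of Lemma~\ref{lem:line}. Denote the energies by $E_\varepsilon(\alpha)$. Since $W_\varepsilon\to w\circ f$ pointwise, Fatou's lemma gives
\[
\frac12\int_{-\pi/2}^{\pi/2}\liminf_{\varepsilon\to0}E_\varepsilon(\alpha)\cos\alpha\dd\alpha\leq E_*:=\frac{\pi r^2}{2}-\frac18J(w\circ f).
\]
The measure $\frac12\cos\alpha\dd\alpha$ has total mass one. We can therefore fix $\alpha\neq0$ and a subsequence along which $\lim E_\varepsilon(\alpha)\leq E_*$.

Apply Lemma~\ref{lem:line}(c) to $\zeta_\alpha$. Since $z_\varepsilon(1)=x_\varepsilon$ and $z_\varepsilon(-1)=y_\varepsilon$, we obtain curves $\gamma_\varepsilon:[0,\pi]\to\widehat Z$ with
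\[
\gamma_\varepsilon(0)=x_\varepsilon,\qquad\gamma_\varepsilon(\pi)\in K_0y_\varepsilon,\qquad\int_0^\pi\|\dot\gamma_\varepsilon\|^2\dd t=E_\varepsilon(\alpha).
\]
They are bounded in $H^1$, so a subsequence converges uniformly and weakly in $H^1$. The limit $\gamma$ lies in $\widehat Z$, starts at $(x,0,0)$, ends in $K_0(y,0,0)$ and has energy at most $E_*$.

The action of $K_0$ preserves the norm of each component of $\widehat V$. By Lemma~\ref{lem:append}, the last two components of $\gamma(t)$ vanish for almost every $t$, and hence for every $t$. Thus, $\gamma$ is a curve in $Z$. The Cauchy--Schwarz inequality gives $l(\gamma)^2\leq\pi E_*$, which is~\eqref{eq:remainder}. The upper bound on $d$ follows by replacing $y$ with a point of $Ky$ closest to $x$.
\end{proof}

\subsection{Attaining the upper bound}
Equality is possible only when the circle of Section~\ref{sec:overview} satisfies the constraints, as the semicircle of~\cite{MAM} does.

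\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(a)] If $x,y\in Z$ and $d(x,y)=\frac{\pi}{2\sqrt2}\|x-y\|$, then $C+e^{i\theta}R\in Z$ for all $\theta$.
\item[(b)] The upper bound in~\eqref{eq:main} is attained at distinct points of every complex Grassmannian of positive dimension. The lower bound is attained when $K$ is trivial.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The integral in~\eqref{eq:remainder} must vanish. By Lemma~\ref{lem:KN}, almost every point of the circle lies in the closed set $Z$.

(b) For two $p$-dimensional subspaces of $\C^n$ with principal angles $\theta_j$, we have $d^2=\sum_j\theta_j^2$ and $\dP^2=\sum_j4\sin^2(\theta_j/2)$; see~\cite{EAS}. Choose $q$ angles equal to $\pi/2$, where $1\leq q\leq\min\{p,n-p\}$, and the others equal to zero. Then $d=\frac\pi2\sqrt q$ and $\dP=\sqrt{2q}$. If $K$ is trivial, then $Z=V$.
\end{proof}

\section{Bounds on spaces of matrices}\label{sec:matrix}

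\subsection{Quotients of Grassmannians}
Let $\mathcal{M}$ be the set of tuples $P=(P_1,\dots,P_m)$, where $P_j$ is an orthogonal projector of rank $p_j$ on $\C^{n_j}$. Given weights $a_j>0$, measure lengths with the norm $\|P\|_a^2:=\sum_ja_j\|P_j\|_\F^2$. Let a compact subgroup $L$ of $\prod_j\mathrm{U}(n_j)$ act by conjugation. Let $\mathfrak q$ be its space of Hermitian generators, and let $c$ be an $L$-invariant linear form on $\mathfrak q$. The K\"ahler reduction of $\mathcal M$ at this level is $\mathcal{Y}/L$, where
\[
\mathcal{Y}:=\Big\{P\in\mathcal{M}\ \Big|\ \sum_ja_j\Tr(H_jP_j)=c(H)\text{ for all }H\in\mathfrak q\Big\}.
\]
Three cases are of particular interest.
\begin{itemize}
\item For $m=1$ and $L$ the diagonal torus, $\mathcal{Y}$ consists of the projectors with a given diagonal. These are the Gram matrices of Parseval frames with prescribed norms.
\item For $\mathrm{U}(n)$ acting on all factors simultaneously, $\mathcal{Y}$ consists of the tight fusion frames, for which $\sum_ja_jP_j$ is a multiple of $I_n$.
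\item If moreover $n=2$ and $p_j=1$, the projectors correspond by a similarity to unit vectors $e_j\in\R^3$. The constraint is $\sum_ja_je_j=0$, so $\mathcal{Y}$ consists of the closed polygons with side lengths $a_j$, and $L$ acts by rotations.
\end{itemize}
In terms of projectors, the constant of Theorem~\ref{thm:main} becomes the constant $\pi/2$ of~\cite{MAM}.

\begin{thm}\label{thm:grass}
For all $P,Q\in\mathcal{Y}$, there is a curve in $\mathcal{Y}$ from $P$ to the $L$-orbit of $Q$ of length at most $\frac\pi2\|P-Q\|_a$.
\end{thm}
\begin{proof}
Let $V:=\bigoplus_j\C^{n_j\times p_j}$. Let $K$ be generated by $L$ acting on the left and $\prod_j\mathrm{U}(p_j)$ acting on the right. The tuples $(\sqrt{a_j}\,U_j)_j$ with $U_j^*U_j=I$ and $(U_jU_j^*)_j\in\mathcal{Y}$ form a set $Z$ as in~\eqref{eq:Z}. Represent $P$ and $Q$ by points $x,y\in Z$ built from principal vectors. If $\theta_{jl}\in[0,\pi/2]$ are the principal angles, then
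\[
\|x-y\|^2=\sum_{j,l}2a_j(1-\cos\theta_{jl})\leq\sum_{j,l}2a_j\sin^2\theta_{jl}=\|P-Q\|_a^2.
\]
Along a curve of orthonormal frames,
\[
\Big\|\frac{\mathrm{d}}{\mathrm{d}t}UU^*\Big\|_\F=\sqrt2\,\|(I-UU^*)\dot U\|_\F\leq\sqrt2\,\|\dot U\|_\F.
\]
The curve of Theorem~\ref{thm:main} thus projects to a curve in $\mathcal{Y}$ of length at most $\frac\pi2\|x-y\|$.
\end{proof}

\subsection{The diameter of the quotient}
Imposing constraints can lengthen shortest paths, while dividing by $L$ can shorten them. For the diameter, the combined effect is never an increase.

\begin{cor}\label{cor:diam}
If $\mathcal{Y}\neq\emptyset$, the geodesic diameter of $\mathcal{Y}/L$ is at most that of $\mathcal{M}$. In particular, this holds for every such reduction of a complex projective space.
\end{cor}
\begin{proof}
Let $q_j:=\min\{p_j,n_j-p_j\}$ be the largest possible number of nonzero principal angles in the $j$th factor. The diameter of $\mathcal{M}$ is $\frac\pi2(2\sum_ja_jq_j)^{1/2}$, and $\|P-Q\|_a^2\leq2\sum_ja_jq_j$. Apply Theorem~\ref{thm:grass}.
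\end{proof}

\subsection{Balanced factorizations}
Let $\mathrm{U}(p)$ act on $\C^{m\times p}\oplus\C^{p\times n}$ by $(A,B)\mapsto(Ak^*,kB)$. The sets~\eqref{eq:Z} are
\[
Z_\tau:=\{(A,B)\ |\ BB^*-A^*A=\tau I_p\},\qquad\tau\in\R.
\]
The product $AB$ identifies $Z_0/\mathrm{U}(p)$ with the matrices of rank at most $p$. The quotient metric is the complex version of the metric that governs the training of two-layer linear networks~\cite{BRTW}.

\begin{cor}\label{cor:factor}
For $x=(A,B)$ and $y=(\widetilde A,\widetilde B)$ in $Z_\tau$, let
\[
\delta:=\Big(\|x\|^2+\|y\|^2-2\|A^*\widetilde A+B\widetilde B^*\|_*\Big)^{1/2}.
\]
Then $\delta\leq d(x,y)\leq\frac{\pi}{2\sqrt2}\,\delta$.
\end{cor}
\begin{proof}
We have $\re\langle x,ky\rangle=\re\Tr\big(k^*(A^*\widetilde A+B\widetilde B^*)\big)$. Its maximum over $\mathrm{U}(p)$ is the nuclear norm above, so $\delta=\dP(x,y)$.
\end{proof}

\subsection{Curves with prescribed endpoints}
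For factorizations and polygons, the remaining motion inside an orbit can also be bounded.

\begin{cor}\label{cor:fiber}
\begin{enumerate}
\item[(a)] Any $x,y\in Z_\tau$ are joined in $Z_\tau$ by a curve of length at most $4.5\,\|x-y\|$.
\item[(b)] Any two closed polygons $P,Q$ in $\R^3$ with side lengths $a_j$ are joined, through such polygons, by a curve of length at most $(\pi+\pi^2/4)\|P-Q\|_a$. Self-intersections are allowed.
\end{enumerate}
\end{cor}
\begin{proof}
In both cases, two points of an orbit are joined inside it by a curve of length at most $\pi/2$ times their chord. For (a), write $k=e^{\Omega}$ with $\Omega$ skew-Hermitian of spectral norm at most $\pi$. Follow $e^{t\Omega}$ and use $\Omega^*\Omega\preceq\frac{\pi^2}{4}(k-I)^*(k-I)$. For (b), rotate about a fixed axis by an angle at most $\pi$.

Let $\delta$ be the chord between the given points. Theorem~\ref{thm:main} or~\ref{thm:grass} gives a curve of length at most $\kappa\delta$ to the orbit of the target, with $\kappa=\frac{\pi}{2\sqrt2}$ or $\kappa=\frac\pi2$ respectively. It ends within $(1+\kappa)\delta$ of the target. The total length is thus at most $\big(\kappa+\frac\pi2(1+\kappa)\big)\delta$.
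\end{proof}

\section{A bound when one endpoint violates the constraints}\label{sec:mean}
For $v\in V$, let $\mathcal{S}(v):=Z\cap\overline{Gv}$ be the possibly empty set of feasible points obtained by rescaling $v$. For the Stiefel manifold and $v$ of full rank, it consists of the orthonormal bases of the column space of $v$. Rescaling can greatly amplify a perturbation of a point of $Z$. We show that it does not do so on average over the phase of the perturbation.

We use the following factorization~\cite[Thm.~8.1.1 and Sec.~8.6]{PS}. Every smooth loop in $G$ is a product $k\,h$, where $k$ is a smooth loop in $K_0$ and $h$ is the boundary value of a holomorphic map $\mathbb{D}\to G$ that is smooth up to the boundary.

\begin{thm}\label{thm:mean}
For all $x\in Z$ and $R\in V$, the set $\mathcal{S}(x+e^{i\theta}R)$ is nonempty for almost every $\theta$, and
\[
\frac1{2\pi}\int_0^{2\pi}\min_{z\in\mathcal{S}(x+e^{i\theta}R)}\|z-x\|^2\dd\theta\leq\|R\|^2.
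\]
Equality holds when $K$ is trivial.
\end{thm}
\begin{proof}
The integrand, set to $\infty$ when the set is empty, is measurable because $G$ and $Z$ are semialgebraic.

First assume that $f(\zeta):=x+\zeta R$ is stable for all $\zeta$. Factor the loop $e^{H(e^{i\theta})}$ of Lemma~\ref{lem:line} as $k\,h$. Multiplying $h$ by a constant in $K_0$, we may assume $h(0)=e^{T}$ with $T\in\p$. The map $F:=hf$ is holomorphic and sends the unit circle into $Z$. By Lemma~\ref{lem:KN}, $\|F\|^2-2\chi(h)\leq\|f\|^2$ on that circle. By~\eqref{eq:chi}, $\chi\circ h$ is harmonic. Averaging gives
\[
\frac1{2\pi}\int_0^{2\pi}\|F(e^{i\theta})\|^2\dd\theta\leq\|x\|^2+\|R\|^2+2c(T).
\]
The mean of $F$ is $e^Tx$, and $c(T)=\langle x,Tx\rangle$. Hence,
\begin{equation}\label{eq:meanF}
\frac1{2\pi}\int_0^{2\pi}\|F(e^{i\theta})-x\|^2\dd\theta\leq\|R\|^2-2\langle x,(e^T-I-T)x\rangle\leq\|R\|^2.
\end{equation}

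In general, apply~\eqref{eq:meanF} to the lines $f(\zeta)_\varepsilon$ for a sequence $\varepsilon\downarrow0$, and call the resulting maps $F_\varepsilon$. By Fatou's lemma, $D(\theta):=\liminf\|F_\varepsilon(e^{i\theta})-x_\varepsilon\|^2$ has mean at most $\|R\|^2$. For almost every $\theta$, $D(\theta)$ is finite and Lemma~\ref{lem:append}(b) applies at $e^{i\theta}$. A subsequence of $F_\varepsilon(e^{i\theta})$ then converges to a point $(z,0,0)\in\widehat Z$ with $\|z-x\|^2=D(\theta)$. The first components lie in $Gf(e^{i\theta})$, so $z\in\mathcal{S}(f(e^{i\theta}))$.
\end{proof}

For example, let $\mathrm{U}(n)$ act on $\C^{n\times n}$ by conjugation, with $c=0$. Then $Z$ is the set of normal matrices, and the elements of $\mathcal{S}(v)$ have the eigenvalues of $v$. Theorem~\ref{thm:mean} and~\cite{HW} give, for $A$ normal and $R$ arbitrary,
\[
\frac1{2\pi}\int_0^{2\pi}\min_{\sigma}\sum_{j=1}^n\big|\lambda_j(A)-\lambda_{\sigma(j)}(A+e^{i\theta}R)\big|^2\dd\theta\leq\|R\|_\F^2,
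\]
where $\lambda_j$ are the eigenvalues and $\sigma$ ranges over permutations. For a fixed $\theta$, the best general bound is $n\|R\|_\F^2$~\cite{Sun}.

\section{Bounds on the moduli space of stable bundles}\label{sec:bundles}
Since the constant in~\eqref{eq:main} does not depend on the dimension, it can persist for quotients of infinite-dimensional spaces. We prove this for the quotient of Atiyah and Bott~\cite{AB}.

Let $\mathcal{E}$ be a Hermitian vector bundle on a closed Riemann surface with a conformal metric. Identify smooth unitary connections with their $(0,1)$-parts. They form an affine space over $\Omega^{0,1}(\mathrm{End}\,\mathcal{E})$, which carries the $L^2$ inner product. In this section, $K$ and $G$ are the unitary and complex gauge groups, and $\p$ is the space of Hermitian endomorphisms. The action of $g\in G$ is affine with linear part $b\mapsto gbg^{-1}$, and the infinitesimal action of $H\in\p$ is $H\cdot A:=-\bar\partial_AH$.

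Let $Z$ be the set of connections whose curvature satisfies $i{*}F_A=\nu I$, where the constant $\nu$ is determined by the degree. Its irreducible elements, modulo $K$, form the moduli space of stable bundles. We use the following classical facts~\cite{AB,Don83,Don85,NS}.
\begin{enumerate}
\item[(F1)] A fixed real multiple $\mu_A(H)$ of $\int\Tr(H(i{*}F_A-\nu I))$ satisfies
\[
\mu_{A+b}(H)=\mu_A(H)+2\re\langle H\cdot A,b\rangle+\langle b,[H,b]\rangle.
\]
\item[(F2)] Donaldson's functional $\mathcal{D}(ke^H,A):=2\int_0^1\mu_{e^{tH}A}(H)\dd t$ satisfies
\[
\mathcal{D}(g'g,A)=\mathcal{D}(g',gA)+\mathcal{D}(g,A).
\]
\item[(F3)] A connection $A$ defines a stable bundle if and only if $gA$ is an irreducible element of $Z$ for some $g\in G$. Such a $g$ minimizes $\mathcal{D}(\cdot,A)$ and is unique up to $K$ and constant scalars. It can be chosen smoothly in smooth finite-dimensional families.
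\item[(F4)] In a holomorphic family of bundles, the parameters of the nonstable members form a closed analytic subset.
\end{enumerate}

\begin{thm}\label{thm:bundles}
On the moduli space of stable bundles of any rank and degree over a closed Riemann surface, the Riemannian distance $d$ of the $L^2$ metric satisfies
\[
\inf_{k\in K}\|A-kB\|_{L^2}\leq d(A,B)\leq\frac{\pi}{2\sqrt2}\inf_{k\in K}\|A-kB\|_{L^2}
\]
for all irreducible $A,B\in Z$.
\end{thm}
\begin{proof}
The lower bound again compares a curve with its chord. For the upper bound, let $f(\zeta)=C+\zeta R$ be the line with $f(1)=A$ and $f(-1)=B$. By (F3) and (F4), the set $S$ of nonstable parameters is closed, discrete and avoids $\pm1$. On $\C\setminus S$, the function $W(\zeta):=-\min_g\mathcal{D}(g,f(\zeta))$ is smooth and nonnegative, and it vanishes at $\pm1$.

Fix $\zeta_0\notin S$ and a minimizer $g_0=e^T$. Set $z_0:=g_0f(\zeta_0)$ and $b:=g_0Rg_0^{-1}$. By (F2),
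\begin{equation}\label{eq:split}
-W(\zeta_0+\eta)=\mathcal{D}(g_0,f(\zeta_0+\eta))+\min_{H\in\p}\mathcal{D}(e^H,z_0+\eta b).
\end{equation}
Let $R_t:=e^{tT}Re^{-tT}$. By (F1), applying $\frac14\Delta$ to the first term gives
\[
2\int_0^1\langle R_t,[T,R_t]\rangle\dd t=\|b\|^2-\|R\|^2.
\]
Also by (F1), up to terms of order three,
\[
\mathcal{D}(e^H,z_0+\eta b)=4\re\langle H\cdot z_0,\eta b\rangle+2\|H\cdot z_0\|^2.
\]
This is the expression minimized in~\eqref{eq:taylor}. The projections used there exist and preserve smoothness by Hodge theory, and~\eqref{eq:orth} holds for the same reason as before. Applying $\frac14\Delta$ to the second term of~\eqref{eq:split} at $\eta=0$ thus gives $\|b_\perp\|^2-\|b\|^2$. Therefore,
\[
\|R\|^2-\tfrac14\Delta W(\zeta_0)=\|b_\perp\|^2=:\lambda(\zeta_0)^2.
\]
Here $b_\perp$ is the harmonic part of $b$. As in Lemma~\ref{lem:line}(c), the $L^2$ metric on the moduli space pulls back to $\lambda^2|\mathrm{d}\zeta|^2$ on $\C\setminus S$.

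By Lemma~\ref{lem:disc}, $E(\alpha)\leq\pi\|R\|^2/2$ for a set of $\alpha$ of positive measure. Only finitely many arcs $\zeta_\alpha$ meet $S$. One of the remaining arcs therefore gives a curve in the moduli space of length at most $\pi\|R\|/\sqrt2=\frac{\pi}{2\sqrt2}\|A-B\|_{L^2}$. Replace $B$ with $kB$ and take the infimum.
\end{proof}

\section{Conclusion}
On every K\"ahler quotient~\eqref{eq:Z} of a Hermitian vector space, the Procrustes distance determines the geodesic distance up to the factor $\pi/(2\sqrt2)$. The worst case already occurs on the projective line. Neither high dimension nor singularities make the ratio larger.

Our argument does not control the element $k\in K_0$ at which the curve ends. It therefore does not recover the bound of~\cite{MAM} on the Stiefel manifold itself. Corollary~\ref{cor:fiber} removes this ambiguity for two families. We do not know whether every set~\eqref{eq:Z}, before taking the quotient, satisfies a bound with a universal constant. Normal matrices and complex unit-norm tight frames are natural cases to examine next.

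\appendix
\section{Failure of the bound for real curves}\label{app:real}
Let $V=\C^{2m}$, and let $K$ be the torus of diagonal unitary matrices with $k_1\cdots k_m=k_{m+1}\cdots k_{2m}$. Take $c(H)=\Tr H$. Then $z\in Z$ if and only if, for some $s\in[-1,1]$,
\[
|z_j|^2=1+s\quad(j\leq m),\qquad|z_j|^2=1-s\quad(j>m).
\]
The points $x=(1,\dots,1)$ and $y=(-1,1,\dots,1)$ lie in $Z$, and $\|x-y\|=2$. The product of the coordinates equals $1$ at $x$ and $-1$ at every real point of $Ky$. A curve in $Z\cap\R^{2m}$ from $x$ to $Ky$ must thus pass through a point with a zero coordinate. At that point $|s|=1$, so $m$ coordinates vanish. The curve has length at least $\sqrt m$, which is unbounded as $m\to\infty$.

\end{document}
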